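# Sub-replication of variance options under limited jumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We calculate model-free bounds on variance options when all put prices of one maturity are known, the stock can rise by at most a given factor between dates, and it can fall by any amount. Realized variance is the version replicated by the log contract, and the number of dates is unrestricted. For any smile with a finite log-contract price, a one-dimensional recursion gives a pathwise sub-replicating strategy for a variance call and an upper bound on the best sub-replicating price. The two bounds coincide under a contact condition on the recursion. This condition holds at every strike for a class of smiles indexed by decreasing barriers. For these smiles, one pure-jump model minimizes realized variance in the convex order, which also gives the exact super-replicating price of a volatility swap. Our variance call bound is then optimal for squared log returns as well, up to an error cubic in the jump limit. As the limit vanishes, we find that Root's lower bound, derived for continuous prices, withstands crashes of any size when its barrier is decreasing.

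Keywords: Model risk, robust hedging, variance options, volatility swaps, jumps, Root's barrier.

## 1 Introduction

Options on realized variance are highly exposed to model risk, because vanilla prices determine the mean of realized variance but not its distribution. Kahalé (2012) computes model-free bounds on volatility derivatives by convex programming, on a grid of prices and variances, and raises the question of what the bounds become when jump sizes are restricted. For a stock or an index the natural restriction is one-sided: upward moves are moderate, but crashes cannot be ruled out. We address three questions:

1. What is the best lower bound on a variance call when only upward moves are limited, and which strategy enforces it?
2. Can one model be extremal for all strikes?
3. Do the bounds derived for continuous prices survive a crash?

For continuous prices, bounds on variance options were obtained by Dupire (2005) and Carr and Lee (2010). The best lower bound is given (Cox and Wang 2013) by the embedding of Root (1969), which minimizes variance in the convex order (Rost 1976). With arbitrary jumps, tight bounds are known for variance swaps (Kahalé 2009, Hobson and Klimmek 2012), whose payoff is linear in variance. Nonlinear payoffs have been replicated in jump diffusions under independence assumptions (Carr, Lee and Lorig 2021). Root's construction has been extended to a *given* Markov process with jumps (Gassiat, Oberhauser and Zou 2021), whereas here the jumps must also be optimized. Sharp estimates for martingales with bounded quadratic variation, without a jump limit or a prescribed terminal law, are due to Stolyarov, Vasyunin, Zatitskiy and Zlotnikov (2021). We know of no earlier closed solution for variance options under a jump limit.

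This paper gives one for a class of smiles, together with explicit two-sided estimates for all smiles. For an arbitrary smile, theorem 3.1 encloses the best sub-replicating price of a variance call between two integrals of the same function, and states when they are equal. Theorem 4.1 is a counterpart of the Root–Rost theorem for smiles generated by a decreasing barrier, that is, smiles for which low terminal prices go with high variance. In the extremal model, the price drifts down and jumps up by the largest permitted factor, except for a last jump that lands on the barrier. Theorem 5.2 answers the third question positively for decreasing Root barriers. We do not determine the exact price when the contact condition fails, and we do not treat upper bounds on variance calls.

Our hedge is obtained by backward induction with concave envelopes, as in Kahalé (2012) and in the method of Burkholder (2002). The differential equation for a drift compensated by jumps of fixed size is analogous to the tangent equation of Stolyarov et al. (2021). The models use the tangent construction of Chacon and Walsh (1976), and each of their legs is of the type introduced by Azéma and Yor (1979). The main new step is the proof that the hedge holds against moves of *every* permitted size.

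Section 2 defines the recursion. Section 3 gives the general bounds, and section 4 treats barrier models. Section 5 discusses log returns, limits on downward moves and vanishing jumps. Section 6 concludes.

## 2 Preliminaries

### 2.1 The modelling framework

Interest rates are zero. Fix $S_0>0$ and $\lambda>1$, and set
$$\eta(s)=2(s-1-\ln s),\qquad \delta=\eta(\lambda).$$
A path $S_0,S_1,\dots$ is *admissible* if $0<S_i\le\lambda S_{i-1}$ for all $i$. Following Neuberger (2012) and Bondarenko (2014), its realized variance after $m$ steps is
$$Q_m=\sum_{i=1}^m\eta\Big(\frac{S_i}{S_{i-1}}\Big)=2\ln\frac{S_0}{S_m}+\sum_{i=1}^m\frac{2(S_i-S_{i-1})}{S_{i-1}}.\tag{2.1}$$

The *put function* of a positive variable $X$ with mean $S_0$ is $k\mapsto E(k-X)^+$. The market is described by a law $\mu$ on $(0,\infty)$ with mean $S_0$ and $\int|\ln x|\,d\mu<\infty$. Let $P$ be its put function, and let $P_0(k)=(k-S_0)^+$.

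**Definition 2.1.** *Let $F$ be continuous on $[0,\infty)$ with at most linear growth. A continuous function $g=O(1+x+|\ln x|)$ sub-replicates $F$ if there are Borel functions $\xi_i$ of $S_0,\dots,S_{i-1}$ such that*
$$F(Q_m)\ge g(S_m)+\sum_{i=1}^m\xi_i(S_i-S_{i-1})$$
*for every $m$ and every admissible path. The sub-replicating price $\pi_{\inf}(F)$ is the supremum of $\int g\,d\mu$ over these $g$. The super-replicating price is $\pi_{\sup}(F)=-\pi_{\inf}(-F)$.*

We write $\pi(K)$ for the sub-replicating price of the call $(q-K)^+$. Our hedges are thus valid for any number of dates, while their optimality refers to an unrestricted number.

A *model* is a martingale with admissible paths that converges in $L^1$ to a variable with law $\mu$. Let $Q=\lim Q_m$. In a model, $(\ln S_m)$ is uniformly integrable by Jensen's inequality. If $G$ is the put function of the price at a stopping time $\sigma\le\infty$, Eq. 2.1 gives
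$$E(Q_\sigma)=2\int_0^\infty\frac{G(k)-P_0(k)}{k^2}\,dk.\tag{2.2}$$
A finite martingale transform whose final value is bounded above by an integrable variable has mean zero (Jacod and Shiryaev 1998). Taking expectations in definition 2.1 and letting $m\to\infty$, we obtain
$$\pi_{\inf}(F)\le E\,F(Q)\quad\text{in every model}.\tag{2.3}$$

### 2.2 A recursion on put prices

Derivatives are right derivatives, and
$$f[t](x)=f(t)+f'(t)(x-t)$$
denotes the tangent to $f$ at $t$. Fix $s>1$ and let $\alpha=s/(s-1)$. For locally Lipschitz $f$, we have $(t^{-\alpha}f)'=-\alpha t^{-\alpha-1}f[t](t/s)$ almost everywhere. Hence, for $t\le y$,
$$f(t)=\Big(\frac ty\Big)^\alpha f(y)+\alpha\int_t^y\Big(\frac tw\Big)^\alpha f[w](w/s)\,\frac{dw}w.\tag{2.4}$$
If $f$ grows at most linearly, this also holds for $y=\infty$, with the first term omitted. With the same convention, define
$$A^s_yG(t)=\Big(\frac ty\Big)^\alpha P(y)+\alpha\int_t^y\Big(\frac tw\Big)^\alpha G(w/s)\,\frac{dw}w.\tag{2.5}$$
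For a put function $G\le P$, let $\mathcal O_sG$ be the largest convex function bounded above by $t\mapsto\inf_{y\in[t,\infty]}A^s_yG(t)$.

**Proposition 2.1.** *The function $\bar G=\mathcal O_sG$ is a put function with $G\le\bar G\le P$. The map $\mathcal O_s$ is increasing and 1-Lipschitz for the uniform norm. Furthermore:*

1. *If $L$ is a supporting line of $\bar G$ at $t$, then $L\le G$ on $(0,t/s]$.*
2. *If $y=\inf\{k>0:\bar G(k)=P(k)\}$ is positive or infinite, then $\bar G=A^s_yG$ on $(0,y)$.*
3. *If $f\le P$ is a put function and $f[t](t/s)\le G(t/s)$ for all $t$, then $f\le\bar G$.*

*Proof.* See the appendix. □

## 3 Calculation of the sub-replicating price

Given $K>0$, write $K=n\delta+\eta(r)$ with $n\ge0$ an integer and $1<r\le\lambda$. Set $s_1=\dots=s_n=\lambda$ and $s_{n+1}=r$, and define
$$P_K=\mathcal O_r\,\mathcal O_\lambda^{\,n}P_0,\qquad y(K)=\inf\{k>0:P_K(k)=P(k)\},$$
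where $\inf\emptyset=\infty$.

**Theorem 3.1.** *For every $\mu$ as in subsection 2.1 and every $K>0$,*
$$2\int_0^{y(K)}\frac{P-P_K}{k^2}\,dk\ \le\ \pi(K)\ \le\ \inf_{\rm models}E(Q-K)^+\ \le\ 2\int_0^\infty\frac{P-P_K}{k^2}\,dk.$$
*All four quantities are equal under the contact condition*
$$P_K(k)=P(k)\quad\text{for all }k>y(K).\tag{3.1}$$

Both integrals, and hence the gap between them, are obtained from the put prices by $n+1$ one-dimensional steps. We first construct the hedge, and then the models.

### 3.1 The sub-replicating strategy

A *ladder* is a sequence $\infty\ge y_1\ge\dots\ge y_{n+1}>0$ with $y_{n+1}$ finite. Define
$$N_q(x)=q+2\ln x,\qquad T_sf(x)=\int_0^1f(sxt^{s-1})\,dt.$$
The function $u=T_sf$ solves $u[x](sx)=f(sx)$. It is the value of $f$ when the price drifts down until a single upward jump of ratio $s$.

Let $B_{n+1}$ equal $N_K$ on $(0,y_{n+1}]$, and continue it by its tangent. For $j=n+1,\dots,1$, let $B_{j-1}$ equal $T_{s_j}B_j$ on $(0,y_j/s_j]$, and continue it by its tangent. These functions are concave. Let $\ell_j$ be the asymptote of $B_j$ at infinity, and let $w_j$ be the slope of $\ell_{j-1}$ minus the slope of $\ell_j$. We show in the appendix that $w_j\ge0$, and that $w_j=0$ if $y_j=\infty$.

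**Proposition 3.1.** *For every ladder, the function*
$$g(x)=B_0(S_0)-B_{n+1}(x)-\sum_{j=1}^{n+1}w_j(x-y_j)^+$$
*sub-replicates the variance call struck at $K$. Its price is*
$$\int g\,d\mu=2\int_0^{y_{n+1}}\frac{P-\hat P}{k^2}\,dk,\qquad \hat P=A^{s_{n+1}}_{y_{n+1}}\cdots A^{s_1}_{y_1}P_0.\tag{3.2}$$

*Proof.* See the appendix. □

Apart from cash and stock, the static portfolio is long $2k^{-2}dk$ puts for $k<y_{n+1}$ and short $w_j$ puts struck at $y_j$. The dynamic position is the derivative of an explicit function $U_q(x)$, evaluated at the current variance and price. The ladder of contact points used below is one choice. Every other ladder also gives a valid bound, which is useful when $y(K)=0$.

### 3.2 Matching models

**Proposition 3.2.** *Let $G\le P$ be the put function of a finitely supported law, and let $1<s\le\lambda$ and $\epsilon>0$. There is an admissible martingale on a finite tree, starting from this law, whose realized variance is at most $\eta(s)+\epsilon$ on every path, and whose final put function $\tilde G$ satisfies*
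$$\max(G,\mathcal O_sG-\epsilon)\le\tilde G\le P.$$
*Moreover, any such law can be carried to $\mu$ by an admissible uniformly integrable martingale.*

*Proof.* See the appendix. □

*Proof of theorem 3.1.* Let $G_0=P_0$ and $G_j=\mathcal O_{s_j}G_{j-1}$. Let $y_j$ be the infimum of the positive strikes at which $G_j=P$. Since $G_j$ increases with $j$, the $y_j$ are nonincreasing.

If $y(K)=0$, the first inequality is trivial. If $0<y(K)<\infty$, the $y_j$ form a ladder. Part 2 of proposition 2.1 gives $\hat P=P_K$ on $(0,y(K))$, so proposition 3.1 applies. If $y(K)=\infty$, use the ladder $(\infty,\dots,\infty,y)$. Then
$$\hat P(k)=P_K(k)+(k/y)^\alpha\big(P(y)-P_K(y)\big),\qquad \alpha=r/(r-1).$$
The last term contributes $O(1/y)$ to Eq. 3.2, and we let $y\to\infty$.

The second inequality is Eq. 2.3. For the third, apply proposition 3.2 with $s_1,\dots,s_{n+1}$, and then continue to $\mu$. The first $n+1$ stages have variance at most $K+(n+1)\epsilon$. They end with a put function $\tilde G\ge\max(P_0,P_K-(n+1)\epsilon)$. By Eq. 2.2,
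$$E(Q-K)^+\le(n+1)\epsilon+2\int_0^\infty\frac{P-\tilde G}{k^2}\,dk.$$
Dominated convergence as $\epsilon\to0$ concludes the proof. □

## 4 Barrier models

A *decreasing barrier* is a nonincreasing right-continuous function $\beta:[0,\infty)\to[0,\infty]$, not identically infinite, with $S_0<\beta(0)$. The set $D=\{(x,q):x\ge\beta(q)\}$ is closed. For $(x,q)\notin D$, let $s(x,q)$ be the smallest $s\in[1,\lambda]$ such that $(sx,q+\eta(s))\in D$. If there is none, let $s(x,q)=\lambda$.

The *barrier model* starts at $(S_0,0)$ and consists of successive legs. During a leg that starts at $(x,q)$, the price decreases as $xe^{-t}$. It jumps at rate $1/(s-1)$, where $s$ is evaluated at the current price and at $q$. The jump multiplies the price by $s$, adds $\eta(s)$ to the variance and ends the leg. The model stops when it enters $D$. Thus all jumps but the last have ratio $\lambda$.

The rate is bounded above and away from zero in each leg, and both $S$ and $Q+2\ln S$ are martingales there. A path that is still running at variance $q$ never exceeds $\beta(q)$ afterwards, so the price is bounded.

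We assume that the final variance $Q^*$ has finite mean. Jensen's inequality and Fatou's lemma then show that the final price $S^*$ satisfies $2E\ln(S_0/S^*)=E(Q^*)$.

**Example 4.1.** *Let $\beta(q)=\beta_0e^{-\kappa q}$ with $\beta_0>S_0$ and $\kappa>1/2$. After each leg, $S\le\beta(Q)$ and $E(Q)=2E\ln(S_0/S)$. Hence $(2\kappa-1)E(Q^*)\le2\ln(\beta_0/S_0)$, and the assumption holds.*

**Theorem 4.1.** *Let $\mu$ be the law of $S^*$ in a barrier model with $E(Q^*)<\infty$. Then Eq. 3.1 holds for every $K>0$. For every continuous convex $F$ with at most linear growth,*
$$\pi_{\inf}(F)=\inf_{\rm models}E\,F(Q)=E\,F(Q^*).$$
*In particular, $Q^*$ is smaller in the convex order than the realized variance of every model, and the super-replicating price of the volatility swap $\sqrt Q$ is $E\sqrt{Q^*}$.*

*Proof.* See the appendix. □

## 5 Extensions

### 5.1 Squared log returns

Let $\pi^{\log}(K)$ be the sub-replicating price of the variance call when realized variance is $\sum\ln^2(S_i/S_{i-1})$. Set $h=\ln\lambda$ and $\kappa=h^2/\delta$.

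**Theorem 5.1.** *For every $\mu$, we have $\pi^{\log}(K)\ge\kappa\,\pi(K/\kappa)$. Under the assumptions of theorem 4.1,*
$$\pi^{\log}(K)\le\kappa\,\pi(K/\kappa)+\frac{4h^3}{27}.$$

*Proof.* Write $\eta(e^d)=d^2\varphi(d)$, where $\varphi(d)=2\int_0^1(1-t)e^{td}\,dt$. Then $0\le(\ln\varphi)'\le1$ and $\kappa=1/\varphi(h)$. Hence $d^2\ge\kappa\eta(e^d)$ for $d\le h$, which gives the first claim.

In the barrier model, equality holds at every jump except the last. At the last jump $0<d\le h$, and the difference is
$$d^2\big(1-\varphi(d)/\varphi(h)\big)\le d^2(h-d)\le4h^3/27.$$
Apply Eq. 2.3 to the sampled models of appendix D. Their log returns are bounded, so their sums of squared log returns are bounded by a multiple of the uniformly integrable variables $Q^\epsilon$. We can therefore pass to the limit. □

### 5.2 Limiting the downward moves

The downward moves in all our models can be made arbitrarily small. Theorems 3.1, 4.1 and 5.1 therefore remain true if we also impose $S_i\ge\lambda'S_{i-1}$ for some $\lambda'<1$. Under Eq. 3.1, excluding crashes does not raise the sub-replicating price at all.

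### 5.3 Vanishing upward jumps

Let $Z_t=S_0\exp(W_t-t/2)$, where $W$ is a Brownian motion. For a decreasing barrier $\beta$, let $\tau=\inf\{t:Z_t\ge\beta(t)\}$, and assume that $E(\tau)<\infty$. Among continuous models with the terminal law of $Z_\tau$, the lowest price of the variance call is $E(\tau-K)^+$ (Rost 1976, Cox and Wang 2013).

**Theorem 5.2.** *If $\mu$ is the law of $Z_\tau$, then $\pi(K)\to E(\tau-K)^+$ as $\lambda\downarrow1$, for every $K>0$.*

*Proof.* See the appendix. □

Since no limit is placed on downward moves, this shows that for such smiles the continuity assumption is needed only on the upside.

## 6 Conclusion

We have given a pathwise hedge for variance calls that allows arbitrary crashes and limited upward moves, together with a computable bound on its distance from optimality. The hedge is optimal under a contact condition. For smiles generated by a decreasing barrier, one model is extremal for all convex and concave payoffs of at most linear growth. The exact price when the contact condition fails, and the super-replication of variance calls under limited jumps, remain open.

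## A Proof of proposition 2.1

Write $A_y$ for $A^s_yG$, and let $A(t)=\inf_{y\ge t}A_y(t)$. The weights in Eq. 2.5 form a probability with mean $t$ on the points $y$ and $w/s$. Jensen's inequality and the choice $y=t$ give $G\le A\le P$. The assertions preceding part 1 follow. Part 3 follows from Eq. 2.4.

We have
$$A(t)=A_\infty(t)+t^\alpha\inf_{y\ge t}\Phi(y),\qquad\Phi(y)=y^{-\alpha}\big(P(y)-A_\infty(y)\big),\qquad\Phi(\infty)=0.$$
Thus $A$ is continuous. Where $A(t)<P(t)$, the infimum is locally constant, so $A$ is continuously differentiable there and $A[t](t/s)=G(t/s)$.

Let $L$ support $\bar G$ at $t$, and let $t_1\le t\le t_2$ be the endpoints of the interval on which $L=\bar G$. At a finite positive endpoint, $L$ touches $A$ from below.

For part 1, if $t_2=\infty$ then $L(k)=k-S_0\le G(k)$. Otherwise, for $t'<t_2$,
$$L(t')\le A(t')\le\Big(\frac{t'}{t_2}\Big)^\alpha L(t_2)+\alpha\int_{t'}^{t_2}\Big(\frac{t'}w\Big)^\alpha G(w/s)\,\frac{dw}w.$$
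Compare with Eq. 2.4 for $L$, and let $t'\uparrow t_2$. This gives $L(t_2/s)\le G(t_2/s)$. The convex function $G-L$ is nonpositive at $t_2$, so it is nonnegative on $(0,t_2/s]$.

For part 2, let $t<y$. If $t_1=0$, then $L=0$ because $P(k)=o(k)$, and $G=0$ on $(0,t]$. Otherwise $A(t_1)<P(t_1)$, so $L=A[t_1]$ and $L(t_1/s)=G(t_1/s)$. Since $L(t)\ge G(t)$, convexity gives $L\ge G$ on $[t_1/s,t]$. In both cases, part 1 now shows that $L(t/s)=G(t/s)$. Eq. 2.4 concludes the proof. □

## B Proof of proposition 3.1

Write $T=T_\lambda$ and $\gamma=1/(\lambda-1)$, and set $\mathcal Df=xf'$. The operator $T$ preserves order, the order of derivatives, concavity and affine functions. It commutes with dilations and with $\mathcal D$. If $f$ equals an affine function $\ell$ on $[b,\infty)$, then $Tf=\ell+Cx^{-\gamma}$ on $[b/\lambda,\infty)$ for some constant $C$. Also,
$$N_q[x](sx)=N_{q+\eta(s)}(sx),\qquad T_sN_{q+\eta(s)}=N_q.$$

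Call a family $(V_q)$ of continuous, piecewise continuously differentiable functions *safe* if:

- (a) $V_q\ge N_q$, with equality near 0;
- (b) $V_q$ is nondecreasing in $q$, and its derivative $V_q'$ is nonincreasing in $q$;
- (c) for $1\le s\le\lambda$ and $x>0$,
$$E_q^s(x):=V_{q+\eta(s)}(sx)-V_q[x](sx)\ge0.$$

Let $a_j=y_{j+1}/s_{j+1}$, so that $B_j=\ell_j$ on $[a_j,\infty)$. We construct, for decreasing $j$, a safe family defined for $q\ge j\delta$ with the following properties:

- $V_{j\delta}=B_j=TV_{(j+1)\delta}$;
- for $j\delta\le q\le(j+1)\delta$, there is $b(q)$ such that $V_q$ is concave on $(0,b(q)]$ and equals $\ell_j$ on $[b(q),\infty)$.

We alternately extend the family to smaller $q$ and lift it at $y_j$.

**Step 1: start.** For $q\ge n\delta$, let $V_q=\max(N_q,B_n)$. If $q=n\delta+\eta(\rho)$ with $\rho\ge1$, then $V_q$ equals $N_q$ up to $b(q)=\rho a_n$, and equals $\ell_n$ beyond. Properties (a) and (b) are clear. Property (c) holds because every member of the family dominates $N_q$ for its own $q$, and dominates $\ell_n$ on $[a_n,\infty)$. The function $TV_{(n+1)\delta}$ equals $N_{n\delta}$ on $(0,a_n]$. Beyond $a_n$ it equals $\ell_n+Cx^{-\gamma}$, and continuity forces $C=0$.

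**Step 2: extension.** For $q<j\delta$, define recursively $V_q=TV_{q+\delta}$. Properties (a) and (b) are preserved.

The new functions are concave. Indeed, for $q\ge(j-1)\delta$, the function $V_q$ is continuously differentiable and is concave up to $b(q+\delta)/\lambda$. Beyond this point it equals $\ell_j+Cx^{-\gamma}$, and $C\le0$ because $V_q\le B_j\le\ell_j$. Further applications of $T$ preserve concavity.

We check (c). If $q+\eta(s)\le j\delta$, then $E_q^s=TE_{q+\delta}^s$. By induction, it suffices to treat $q<j\delta<q+\eta(s)$. Put
$$u=V_q,\qquad v=V_{q+\eta(s)},\qquad f=V_{q+\delta},\qquad b=b(q+\delta).$$

Suppose first that $\lambda x\ge b$. The line $u[x]$ is at most $\ell_j$ at $x$ and equals $\ell_j$ at $\lambda x$. Hence $u[x](sx)\le\ell_j(sx)$. Since $v\ge B_j$, it is enough to show that $sx\ge a_j$.

- For $j<n$, step 3 gives $b=\lambda a_j$, so $x\ge a_j$.
- For $j=n$, we have $b=\rho a_n$ with $\eta(\rho)+\eta(s)>\delta$. As $\eta(\rho s)\ge\eta(\rho)+\eta(s)$, it follows that $\rho s\ge\lambda$, and so $sx\ge a_n$.

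Suppose next that $\lambda x<b$. If $j=n$, then $u=N_q$ near $x$, and (c) follows from (a). If $j<n$, then on $(0,b/\lambda)$,
$$E_q^s(x)+(\lambda-1)\mathcal DE_q^s(x)=v[sx](\lambda sx)-f[\lambda x](\lambda sx).$$
The right-hand side is nonnegative by Eq. B.1 below, proved when the family was lifted. Thus $x^\gamma E^s_q(x)$ is nondecreasing. It vanishes near 0, which proves (c).

If $j=0$ or $y_j=\infty$, we stop and call the family $U$. Otherwise we lift it.

**Step 3: lifting.** Let $y=y_j$ and $p=B_j(y)=\ell_j(y)$. For $(j-1)\delta\le\theta\le j\delta$,
$$V_\theta[y/\lambda](y)=V_{\theta+\delta}(y)\ge p\ge V_\theta[y](y).$$
Let $c_\theta$ be the smallest point of $[y/\lambda,y]$ at which the tangent $L_\theta=V_\theta[c_\theta]$ passes through $(y,p)$. Define
$$\tilde V_\theta=\begin{cases}V_\theta&\text{on }(0,c_\theta],\\ L_\theta&\text{on }[c_\theta,y],\\ \ell_{j-1}&\text{on }[y,\infty).\end{cases}$$

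On $(0,y]$, this is the least concave majorant of $V_\theta$ that takes the value $p$ at $y$. It therefore increases with $\theta$, and the slope of $L_\theta$ decreases with $\theta$. At the two ends of the range, $L_{(j-1)\delta}=\ell_{j-1}$ and $L_{j\delta}=\ell_j$. In particular, $w_j\ge0$.

For $q\ge j\delta$, set $\tilde V_q=V_q+w_j(x-y)^+$. The two definitions agree at $q=j\delta$, and $\tilde V\ge V$. Property (a) is clear. On $(0,y)$, the derivative of $\tilde V_\theta$ is the larger of $V_\theta'$ and the slope of $L_\theta$, which gives (b).

For $q\ge j\delta$, property (c) is preserved because we added a convex function. For $x<c_\theta$, it follows from $\tilde V\ge V$. For $x\ge c_\theta$, it follows from (b) and the convexity of $\tilde V_\theta$ on $[c_\theta,\infty)$. Finally, $\tilde V_{(j-1)\delta}=B_{j-1}=T\tilde V_{j\delta}$, as in step 1. So $\tilde V$ has the required properties at stage $j-1$, with $b=y$.

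It remains to prove the inequality used in step 2. Let $\theta'\le\theta$ lie in $[(j-1)\delta,j\delta]$, with $\theta+\eta(s)=\theta'+\delta$. We claim that, for $x<y/\lambda$,
$$\tilde V_\theta[\lambda x](\lambda sx)\le\tilde V_{\theta'}[sx](\lambda sx).\tag{B.1}$$

We first observe that
$$c_\theta>y/\lambda\quad\Longrightarrow\quad V_\theta=N_\theta\text{ on }(0,c_\theta].\tag{B.2}$$
Indeed, the hypothesis gives $V_{\theta+\delta}(y)>\ell_j(y)$, so $y<b:=b(\theta+\delta)$. As $y_j\ge y_{j+1}$, this forces $j=n$. The tangent $V_\theta[b/\lambda]$ is at most $\ell_n$ at $b/\lambda$ and meets it at $b$, so it is at most $p$ at $y$. Also $b/\lambda\le a_n\le y$. Hence $c_\theta\le b/\lambda$, and $V_\theta=N_\theta$ up to that point.

Now put $t=\lambda x$ and $z=\lambda sx$. Note that $L_\theta\le L_{\theta'}$ on $[y,\infty)$. There are four cases.

1. *$sx\le c_{\theta'}$ and $t\le c_\theta$.* The right-hand side of Eq. B.1 is $V_{\theta'+\delta}(z)$. The claim is (c) for $V$.

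2. *$sx\le c_{\theta'}$ and $t>c_\theta$.* The left-hand side is $L_\theta(z)$. If $z\le y$, then $L_\theta(z)\le B_j(z)\le V_{\theta'+\delta}(z)$. If $z>y$, then $L_\theta(z)\le L_{\theta'}(z)\le V_{\theta'}[sx](z)$, by concavity of $V_{\theta'}$.

3. *$sx>c_{\theta'}$ and $t\ge c_\theta$.* Here $z>y$, and the claim is $L_\theta(z)\le L_{\theta'}(z)$.

4. *$sx>c_{\theta'}$ and $t<c_\theta$.* Then $c_\theta>t\ge sx>y/\lambda$. By Eq. B.2, the left-hand side is $N_{\theta'+\delta}(z)$. Consider the concave function $\psi=N_{\theta'+\delta}-L_{\theta'}$. We have $\psi(t)\ge\tilde V_\theta(t)-\tilde V_{\theta'}(t)\ge0$. Since $L_{\theta'}(\lambda c_{\theta'})=V_{\theta'+\delta}(\lambda c_{\theta'})$, property (a) gives $\psi(\lambda c_{\theta'})\le0$. As $t<\lambda c_{\theta'}<z$, it follows that $\psi(z)\le0$.

**Step 4: downward moves.** The final family $U$ is safe and is defined for all real $q$. By (a) and (b),
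$$0\le U_{q'}-U_q\le q'-q\qquad\text{for }q\le q'.\tag{B.3}$$
We show that (c) also holds for $0<s<1$.

Convolve $U$ in the variables $(\ln x,q)$ with a smooth, compactly supported probability density. The result $u(x,q)$ satisfies (c) for $1\le s\le\lambda$, and $u_{xq}\le0$. Dividing (c) by $(s-1)^2$ and letting $s\downarrow1$ gives $x^2u_{xx}+2u_q\ge0$.

Fix a target $(z,q^*)$. For $x\ge z$, put $q(x)=q^*-\eta(z/x)$ and
$$H(x)=u(x,q(x))+(z-x)\,u_x(x,q(x)).$$
Since $q'(x)=2(z-x)/x^2$,
$$H'(x)=\frac{z-x}{x^2}\Big(x^2u_{xx}+2u_q+2(z-x)u_{xq}\Big)\le0.$$
Hence $H(x)\le H(z)=u(z,q^*)$, which is (c) for $u$ with $s=z/x$.

Removing the convolution gives $E_q^s(x)\ge0$ for almost every $(x,q)$. The integral of $E_q^s(x)\,dx/x$ over a compact interval is continuous in $q$ by Eq. B.3, and $E^s_q$ is right-continuous in $x$. The inequality therefore holds everywhere.

Now take $\xi_i=U'_{Q_{i-1}}(S_{i-1})$. Summing (c) along an admissible path and using Eq. B.3,
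$$U_0(S_0)+\sum_{i=1}^m\xi_i(S_i-S_{i-1})\le U_{Q_m}(S_m)\le U_K(S_m)+(Q_m-K)^+.$$
We have $U_0=B_0$. Also $\max(N_K,B_n)=B_{n+1}+w_{n+1}(x-y_{n+1})^+$, so $U_K=B_{n+1}+\sum_jw_j(x-y_j)^+$. Thus $g$ sub-replicates the call.

**Step 5: the price.** Write $B_j(x)=\ell_j(x)-\int(k-x)^+\nu_j(dk)$, where $\nu_j$ is supported on $(0,y_j]$ for $j\ge1$. In particular, $\nu_{n+1}=2k^{-2}dk$ on $(0,y_{n+1})$.

The map $B_j\mapsto B_{j-1}$ is linear and fixes affine functions. Put $y=y_j$, $s=s_j$ and $\alpha=s/(s-1)$. A direct calculation shows that the map sends $(k-x)^+$, for $k\le y$, to
$$\Big(\frac ky\Big)^\alpha(y-x)+\alpha\int_k^y\Big(\frac kw\Big)^\alpha(w/s-x)^+\,\frac{dw}w.$$
The first term is absent if $y=\infty$. Hence
$$w_j=\int(k/y_j)^\alpha\,\nu_j(dk),\qquad \ell_{j-1}=\ell_j+w_j(x-y_j),$$
and, for any nonnegative $G$,
$$\int A^{s_j}_{y_j}G\,d\nu_j=w_jP(y_j)+\int G\,d\nu_{j-1}.$$
Iterating this identity,
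$$\int\hat P\,d\nu_{n+1}=\sum_jw_jP(y_j)+\ell_0(S_0)-B_0(S_0).$$
On the other hand, put-call parity gives
$$\int U_K\,d\mu=\ell_0(S_0)+\sum_jw_jP(y_j)-\int P\,d\nu_{n+1}.$$
Subtracting yields Eq. 3.2. □

## C Proof of proposition 3.2

Let $b$ be the largest point of the support of $G$. The function $\inf_yA^s_yG(t)$ equals $t-S_0$ for $t\ge sb$, and is uniformly small near 0. On compact sets it is jointly continuous in $(s,t)$. We can therefore choose $s'<s$ such that $\bar G=\mathcal O_{s'}G$ is within $\epsilon/2$ of $\mathcal O_sG$.

Take a geometric grid $k_0=sb>k_1>\dots>k_M$ with ratio at most $s/s'$. Let $L_i$ support $\bar G$ at $k_i$. Set $G_0=G$ and $G_i=\max(G_{i-1},L_i)$. If the grid is fine and long enough, then $G_M\ge\bar G-\epsilon/2$.

When $G_i\ne G_{i-1}$, the set $\{L_i>G_{i-1}\}$ is an interval $(x_i,z_i)$. By part 1 of proposition 2.1, and because $G_{i-1}=\bar G$ at $k_{i-1}$,
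$$k_i/s'\le x_i\le k_i\le z_i\le k_{i-1}.$$

To pass from $G_{i-1}$ to $G_i$, send each price in this interval to one of its endpoints by a martingale. We use small downward steps to $x_i$, each compensated by a move directly to $z_i$. The upward ratio is at most $z_i/x_i\le s$. A price that reaches $z_i$ is not moved again, since later intervals lie below $k_i$. Each path thus has at most one upward move. The variance of the downward steps can be made smaller than $\epsilon$.

For the last assertion, continue the construction with supporting lines of $P$ at a dense sequence of strikes. Each two-point lottery can be carried out by arbitrarily small steps, and ends almost surely. The put functions increase to $P$, so the martingale converges to a variable with law $\mu$. This variable has mean $S_0$, so the convergence holds in $L^1$. □

## D Proof of theorem 4.1

Fix $K=n\delta+\eta(r)$, and let $y=\beta(K)$. Let $X$ and $X''$ be the prices after $n$ and $n+1$ legs. Let $X'$ be the price after leg $n+1$ when the ratio $s(x,q)$ is replaced in that leg by $\min(s(x,q),r)$. Stopped paths remain constant. Denote the put functions of these prices by $G$, $G''$ and $G'$, the primes here being labels. We show that $G'=\mathcal O_rG$. Since the cap has no effect when $r=\lambda$, induction then gives $G'=P_K$.

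Let $\mathcal E_t$ be the event that $X\le t/r$, or that the price falls to $t/r$ before the jump of leg $n+1$. By optional stopping,
$$E\big[(t/r-X')1_{\mathcal E_t}\big]=E\big[(t/r-X'')1_{\mathcal E_t}\big]=G(t/r).$$
Note also that $G'[t](t/r)=E[(t/r-X')1_{X'\le t}]$, and similarly for $G''$. On $\mathcal E_t$ we have $X'\le t$, and outside it $X'>t/r$. Hence
$$G'[t](t/r)\le G(t/r)\qquad\text{for all }t.\tag{D.1}$$

Suppose that $t<y$. Outside $\mathcal E_t$, a path either jumps by at least $r$ from above $t/r$, or stops with variance at most $K$, and hence at a price of at least $y$. So $X'$ and $X''$ both exceed $t$ there, and
$$G'[t](t/r)=G(t/r)\le G''[t](t/r)\qquad\text{for }t<y.\tag{D.2}$$

The two versions of the leg can be coupled so that they agree until the price reaches $y/r$. Outside $\mathcal E_y$, they stop together with variance at most $K$. On $\mathcal E_y$, the capped leg ends with variance $K$, while $Q^*\ge K$. There, $X'$, $X''$ and $S^*$ are at most $y$ and have the same mean. It follows that $G'=G''=P$ on $[y,\infty)$, and that the capped construction has variance $\min(Q^*,K)$. These statements include the cases $y=0$ and $y=\infty$, with $\mathcal E_0$ empty and $\mathcal E_\infty$ certain.

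Let $\alpha=r/(r-1)$. By Eqs. 2.4 and D.2, we have $G'=A^r_yG$ on $(0,y)$, and $t^{-\alpha}(G''-G')(t)$ is nonnegative and nonincreasing. Since $G''\le P$, we get $G'\le P$. Eq. D.1 and part 3 of proposition 2.1 give $G'\le\mathcal O_rG$. The reverse inequality holds because $G'=A_y^rG$ below $y$ and $G'=P$ above $y$.

We next check Eq. 3.1. Suppose that $G'(t)=P(t)$. Then $G'(t)=G''(t)$, so $G'=G''$ on $[t,\infty)$ by the monotonicity just noted. Also $G''(t)=P(t)$, which means that $X''$ and $S^*$ almost surely lie on the same side of $t$. A running path above $t$ would end below $t$ with positive probability. Thus all paths still running after leg $n+1$ start and end at or below $t$, and $G''=P$ on $[t,\infty)$. This proves Eq. 3.1.

Since $Q+2\ln S$ is a martingale in both constructions, theorem 3.1 now gives
$$\pi(K)=2\int_0^\infty\frac{P-P_K}{k^2}\,dk=E(Q^*)-E\min(Q^*,K)=E(Q^*-K)^+.$$

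A piecewise linear convex function is an affine function plus a positive combination of calls. The affine part is replicated by Eq. 2.1. Approximating $F$ from below by such functions gives $\pi_{\inf}(F)\ge E\,F(Q^*)$.

Conversely, record the barrier model at each jump, and whenever the log price has drifted by $\epsilon$ since the last record. This is a model in the sense of subsection 2.1. Its variance $Q^\epsilon$ tends to $Q^*$ almost surely and has the same mean, so it converges in $L^1$. Hence $E\,F(Q^\epsilon)\to E\,F(Q^*)$, and Eq. 2.3 concludes the proof. □

## E Proof of theorem 5.2

Record $Z$ at $\tau$, and whenever $\ln Z$ has moved by $\epsilon\le\ln\lambda$ before $\tau$. This gives a model whose variance has mean $E(\tau)$ and tends to $\tau$ in probability as $\epsilon\to0$. Hence $\pi(K)\le E(\tau-K)^+$.

Let $y=\beta(K)$. If $y=0$, then $\tau\le K$ and there is nothing more to prove. If $y=\infty$, then $\tau\ge K$, and Eq. 2.1 gives the reverse inequality. Assume that $0<y<\infty$.

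Let $R_t$ be the put function of $Z_{t\wedge\tau}$. It equals $P$ on $[\beta(t),\infty)$, so
$$E(\tau-K)^+=2\int_0^y\frac{P-R_K}{k^2}\,dk.$$
No path stopped by time $t$ lies below $\beta(t)$. By Tanaka's formula, $R$ therefore solves $\partial_tR=\frac12k^2\partial_k^2R$ on the open set where $t>0$ and $0<k<\beta(t)$.

Let $Y$ be a copy of $Z/S_0$. Let $\sigma(k)$ be the first $u\le K$ with $kY_u\ge\beta(K-u)$, or $K$ if there is none. Itô's formula gives the time-reversed representation used by Cox and Wang (2013):
$$R_K(k)=E\,R_{K-\sigma}(kY_\sigma).$$
The variable inside the expectation is $P(kY_\sigma)$ if the boundary is reached, and $P_0(kY_K)$ otherwise. These agree when the boundary is reached at time $K$.

Apply proposition 3.1 with $y_j=\beta(j\delta)$ for $j\le n$ and $y_{n+1}=y$. Eq. 2.5 represents $\hat P(k)$ by the following walk started at $k$. For $j=n+1,\dots,1$, multiply the position by an independent variable whose tail is $z^{-\alpha_j}$ for $z\ge1$, where $\alpha_j=s_j/(s_j-1)$. If the product is at least $y_j$, stop at $y_j$ and receive $P(y_j)$. Otherwise divide by $s_j$ and continue. A walk that never stops receives $P_0$ of its final position.

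Except for the first, which is negligible, the unstopped log steps have mean $-\delta/2+o(\delta)$ and variance $\delta+o(\delta)$. By Donsker's theorem and the Skorokhod representation, we may assume that the unstopped walk converges uniformly to $kY$.

On each path, $\sigma(k)$ is monotone in $k$. By Fubini's theorem, for almost every $k$ it is almost surely continuous at $k$. For such $k$, the stopping times converge. To see this, note that the boundary $\beta(K-u)$ is lower semicontinuous, which gives the lower limit. It is also nondecreasing in $u$, so comparison with a slightly smaller starting point gives the upper limit. The amounts received thus converge almost surely.

By Jensen's inequality, each step multiplies the second moment of the stopped position by at most $1/(1-(s_j-1)^2)$. The final second moment is therefore at most $Ck^2$, with $C$ bounded as $\lambda\downarrow1$. The amount received is at most the final position, and at most its square divided by $\min(y,S_0)$.

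The first of these bounds gives uniform integrability, so $\hat P(k)\to R_K(k)$ for almost every $k<y$. The second shows that $\hat P(k)/k^2$ is bounded. By dominated convergence, the price in Eq. 3.2 tends to $E(\tau-K)^+$. □
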